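\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cA}{\mathcal A}
\newcommand{\NO}{\mathcal{NO}^{L,H}_{N,\varphi,\psi}}

\title{\bf Neural Operators with Sublogarithmically Many Neurons\\ for Nonlinear Parabolic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Furuya, Taniguchi and Okuda showed that ReLU neural operators of depth $O((\log\epsilon^{-1})^2)$ with $O(\epsilon^{-1}(\log\epsilon^{-1})^2)$ neurons approximate the short time solution operator of a nonlinear parabolic equation to accuracy $\epsilon$. For the same architecture, we reduce both the depth and the total number of neurons to $O(\log\epsilon^{-1}/\log\log\epsilon^{-1})$. This holds for every locally Lipschitz nonlinearity and on every finite time interval on which the solutions are uniformly bounded. The bound improves to $O(\log\log\epsilon^{-1})$ if the nonlinearity has a H\"older continuous derivative, and to the optimal value $2$ if it is real analytic. The rank is polynomial in $\epsilon^{-1}$ whenever the expansion of the Green function converges at an algebraic rate. For Fourier and Haar product bases, the first bound holds at the rank already required by the earlier theorem. The main idea is to store the neurons of a wide network in different time slots of a single channel.
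\end{abstract}

\section{Introduction}

Neural operators are deep learning models whose inputs and outputs are functions. They are widely used as surrogates for solvers of partial differential equations (PDEs). Each layer combines a pointwise affine map, an integral operator and an activation function. The size of the model is therefore described by three numbers: the depth $L$, the total number $H$ of neurons (channels), and the rank $N$ of the integral operators. A basic theoretical question is how these numbers must grow as the error $\epsilon$ tends to zero.

This paper studies that question for the equation $\partial_tu+\cL u=F(u)$. The known constructions imitate Picard's iteration. The integral operators reproduce the Green function, and a pointwise network reproduces $F$. With this division of work, $H$ has to grow like a power of $\epsilon^{-1}$, because ReLU networks need that many neurons to approximate general Lipschitz functions \cite{Yar}. Our idea is to let the integral operators carry the nonlinearity as well. A basis that resolves the Green function can also resolve many short time intervals, and each of these intervals can serve as a separate neuron.

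\subsection{Related works}

Neural operators and their universality are treated in \cite{Kov,KLM}. For general operators, the number of parameters may grow exponentially in $\epsilon^{-1}$ \cite{LS}. Universality persists with integral operators of rank one and many channels \cite{LLS}, and for operator networks of bounded width and arbitrary depth \cite{Yu}. We consider the regime in which the width and the depth are both small.

Our starting point is the theorem of Furuya, Taniguchi and Okuda \cite[Theorem~1]{FTO}. For $C^1$ nonlinearities of power type and a sufficiently short time interval, it gives accuracy $\epsilon$ with
\begin{equation}\label{eq:old}
L\le C(\log\epsilon^{-1})^2,\qquad H\le C\epsilon^{-1}(\log\epsilon^{-1})^2,\qquad C_G(N),\,C_G'(N)\le\epsilon .
\end{equation}
Here $C_G(N)$ and $C_G'(N)$ are the truncation errors of an expansion of the Green function.

Several works build on this result. Furuya, Ozawa and Wang \cite{FOW} treat reaction-diffusion systems with an explicit number of Laplacian eigenfunctions, depth $O((\log\epsilon^{-1})^2)$ and polynomially many neurons. Taniguchi and Sonoda \cite{TS} prove generalization bounds and study long time prediction by repeated use of a short time model. Schaeffer \cite{Sch} allows gradient terms and stronger norms, again with depth $O((\log\epsilon^{-1})^2)$. He obtains a pointwise block of logarithmic size for polynomial nonlinearities, and lower bounds on the number of parameters. For a class of semilinear elliptic problems, logarithmic depth and constant width are obtained in \cite{FK}. Barron regularity of elliptic solution operators is studied in \cite{CGHL}. We are not aware of a published bound of the present type in which the depth is $o(\log\epsilon^{-1})$, or in which $H$ is subpolynomial for all the nonlinearities of \cite{FTO}.

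Our proofs use several known ideas. Reducing an operator to a finite-dimensional network is standard in universality proofs \cite{KLM,Kov}. The factorial convergence of Picard's iteration is classical, and appears in the existence proof in \cite{FOW}. Newton's method with a simultaneously updated inverse is due to Moser, Ulm and Hald (see \cite{Hald}), and fast matrix inversion by ReLU networks is used in \cite{KPRS}. In the analytic case we combine a localization of Wiener--L\'evy type with the sampling argument of Maurey and Barron \cite{Bar}.

\subsection{Our results and contributions}

We keep the architecture, the class of initial data and the error norm of \cite{FTO}. The following table compares the bounds, up to constants. The last column gives the accuracy required of the expansion of the Green function, which determines the rank.
\begin{center}\small
\renewcommand{\arraystretch}{1.4}
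\begin{tabular}{l|l|c|c|c}
 & nonlinearity & depth $L$ & neurons $H$ & expansion\\ \hline
\cite{FTO} & $C^1$, power type & $(\log\epsilon^{-1})^2$ & $\epsilon^{-1}(\log\epsilon^{-1})^2$ & $\epsilon$\\
Theorem \ref{thm:main} (i) & locally Lipschitz & $\frac{\log\epsilon^{-1}}{\log\log\epsilon^{-1}}$ & $H=L$ & $\epsilon^\kappa$\\
Theorem \ref{thm:main} (ii) & $C^{1,\alpha}_{\rm loc}$ & $\log\log\epsilon^{-1}$ & $H=L$ & $\epsilon^\kappa$\\
Theorem \ref{thm:main} (iii) & real analytic & $L=2$ & $H=2$ & $\epsilon^\kappa$\\
Theorem \ref{thm:same} & locally Lipschitz & $\frac{\log\epsilon^{-1}}{\log\log\epsilon^{-1}}$ & $H\le 6L$ & $\epsilon$
\end{tabular}
\end{center}
Theorem \ref{thm:main} holds for arbitrary basis functions and needs only the semigroup estimate assumed in \cite{FTO}. Theorem \ref{thm:same} concerns analytic semigroups and product bases. It shows that, in this setting, the reduction of $L$ and $H$ costs no additional rank. Neither theorem requires the time interval to be short. Proposition \ref{prop:lower} shows that the value $2$ is optimal and that polynomial growth of the rank cannot be avoided.

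\subsection{Notation}
\begin{itemize}
\item $D\subset\R^d$ is a bounded domain and $Q:=(0,T)\times D$. We fix $1\le r<\infty$ and $1\le s\le\infty$, with H\"older conjugates $r',s'$, and set
\[
Y:=L^r(0,T;L^s(D)),\qquad Y':=L^{r'}(0,T;L^{s'}(D)).
\]
\item $B_R$ is the closed ball of radius $R$ about $0$ in $L^\infty(D)$. The bracket $\langle\cdot,\cdot\rangle$ denotes the integral of a product over $D$ or over $Q$.
\item $\sigma(y):=\max\{y,0\}$ is the ReLU. Scalar functions act on vectors entrywise.
\item For vectors, $|\cdot|$ is the maximum norm and $|\cdot|_q$ is the $\ell^q$ norm. For matrices, $\|\cdot\|$ is the operator norm induced by $|\cdot|$.
\item Constants $c,C>0$ may depend on $\cL,F,D,R,T,r,s$ and the exponents in the assumptions. They never depend on $\epsilon$, $u_0$, $N$ or the basis functions.
\end{itemize}

\section{Well-posedness for nonlinear parabolic equations}

We consider the problem
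\begin{equation}\tag{P}
\partial_tu+\cL u=F(u)\quad\text{in }Q,\qquad u(0)=u_0\quad\text{in }D,
\end{equation}
where the boundary condition is part of the definition of $\cL$. Let $S(t)=e^{-t\cL}$, and write
\[
(Su_0)(t):=S(t)u_0,\qquad (Kv)(t):=\int_0^tS(t-\tau)v(\tau)\,d\tau .
\]
By a solution we mean a bounded solution of
\begin{equation}\tag{P'}\label{eq:mild}
u=Su_0+KF(u).
\end{equation}

\begin{assumption}\label{ass:L}
$S(t)$ is a strongly continuous semigroup on the real space $L^2(D)$. There are $\nu,C_{\cL}>0$ such that
\[
\|S(t)\|_{L^{q_1}\to L^{q_2}}\le C_{\cL}\,t^{-\nu(\frac1{q_1}-\frac1{q_2})}\qquad(0<t\le1,\ 1\le q_1\le q_2\le\infty).
\]
\end{assumption}

\begin{assumption}\label{ass:F}
$F:\R\to\R$ is locally Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:T}
The numbers $R,T\in(0,\infty)$ are such that \eqref{eq:mild} has a solution for every $u_0\in B_R$, and these solutions form a bounded subset of $L^\infty(Q)$.
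\end{assumption}

Solutions belong to $C([0,T];L^2(D))$ and are unique by Gronwall's inequality. We denote the solution operator by $\Gamma^+:B_R\to Y$.

\begin{remark}
Assumption \ref{ass:L} is the hypothesis on $\cL$ in \cite{FTO}, where Appendix A lists examples. Assumption \ref{ass:F} is weaker than the hypothesis on $F$ there, and we impose no relation between $r,s$ and $F$.

For each $R$, Assumption \ref{ass:T} holds for small $T$, by the contraction principle in a ball of $L^\infty(Q)$. For the Dirichlet or Neumann Laplacian it holds for every $T$ if $yF(y)\le0$ for large $|y|$, by comparison with constants. This covers the Allen--Cahn and Nagumo equations.
\end{remark}

By the semigroup law, there is $C_0\ge1$ such that $\|S(t)\|_{L^q\to L^q}\le C_0$ and $\|S(t)\|_{L^1\to L^\infty}\le C_0t^{-\nu}$ for all $q$ and $0<t\le T$. Hence $S(t)$ is compact on $L^2(D)$ and has a jointly measurable kernel $G(t,x,y)$, the Green function. We put $G=0$ for $t\le0$. After a change on a null set,
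\begin{equation}\label{eq:G}
|G(t,x,y)|\le C_0t^{-\nu},\qquad\int_D|G(t,x,y)|\,dy\le C_0
\end{equation}
hold at every point with $0<t\le T$.

\section{Neural operator for nonlinear parabolic equations}

We first describe the idea informally. Let $\lambda_1,\dots,\lambda_W\ge0$ be functions of time with disjoint supports. For $y\in\R^W$ we have
\[
\sigma\Big(\sum_jy_j\lambda_j(t)\Big)=\sum_j\sigma(y_j)\lambda_j(t).
\]
Thus one channel evaluates $W$ activations at once. An integral operator can then read the numbers $\sigma(y_j)$, multiply them by a matrix, and write the result back into the slots.

The basis functions are prescribed, so we must find the slots in their span. For this we use the identity
\[
\lambda_jg=K(\lambda_j'g+\lambda_j\cL g),
\]
valid when $\lambda_j(0)=0$ and $g$ is in the domain of $\cL$. It shows that any basis that approximates $K$ also approximates the slots. The adjoint identity does the same for the reading functionals. It then remains to solve \eqref{eq:mild} by a finite-dimensional algorithm of polynomial size that has very few sequential steps and tolerates small errors.

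The architecture is that of \cite[Definition 1]{FTO}.

\begin{definition}[Neural operator]\label{def:NO}
Let $\varphi_1,\dots,\varphi_N\in Y$, $\psi_1,\dots,\psi_N\in Y'$ and $\psi^0_1,\dots,\psi_N^0\in L^{s'}(D)$ be given. (In \cite{FTO}, $\psi_m^0=\psi_m(0,\cdot)$.) A neural operator is a map $\Gamma:u_0\mapsto\hat u^{(L+1)}$, where $\hat u^{(\ell)}\in Y^{d_\ell}$, $d_{L+1}=1$, and
\begin{align*}
\hat u^{(1)}&=\sum_{m,n}C^{(0)}_{n,m}\langle\psi^0_m,u_0\rangle\varphi_n+\sum_nb_n^{(0)}\varphi_n,\\
\hat u^{(\ell+1)}&=\sigma\big(W^{(\ell)}\hat u^{(\ell)}+K^{(\ell)}\hat u^{(\ell)}+b^{(\ell)}\big),\qquad1\le\ell\le L-1,\\
\hat u^{(L+1)}&=W^{(L)}\hat u^{(L)}+K^{(L)}\hat u^{(L)}+b^{(L)} .
\end{align*}
Here $K^{(\ell)}v:=\sum_{m,n}C^{(\ell)}_{n,m}\langle\psi_m,v\rangle\varphi_n$, and $W^{(\ell)},C^{(\ell)}_{n,m},b^{(\ell)},b^{(0)}_n$ are constant matrices and vectors of matching sizes. We write $\NO$ for the class of these operators with depth $L$, number of neurons $H=\sum_{\ell=1}^Ld_\ell$ and rank $N$.
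\end{definition}

We call a linear map on $Y$ \emph{admissible} if it takes values in $\operatorname{span}\{\varphi_n\}$ and depends on its argument $v$ only through the numbers $\langle\psi_m,v\rangle$. These are exactly the maps that $K^{(\ell)}$ can apply from one channel to another.

\section{Quantitative approximation theorem}

Let $K_N$ and $S_N$ be integral operators with kernels
\[
G_N(t,x,\tau,y)=\sum_{m,n}c_{n,m}\psi_m(\tau,y)\varphi_n(t,x),\qquad
G_N^0(t,x,y)=\sum_{m,n}c^0_{n,m}\psi^0_m(y)\varphi_n(t,x).
\]
The truncation errors used in \cite{FTO}, where $c^0_{n,m}=c_{n,m}$, are
\[
C_G(N):=\big\|\,\|G(t-\tau,x,y)-G_N\|_{Y'_{\tau,y}}\big\|_{Y_{t,x}},\qquad
C'_G(N):=\big\|\,\|G(t,x,y)-G^0_N\|_{L^{s'}_y}\big\|_{Y_{t,x}} .
\]
They are assumed there to tend to zero. We mostly need only the operator norms
\[
\eta(N):=\|K-K_N\|_{Y\to Y}+\|S-S_N\|_{L^\infty(D)\to Y}.
\]
H\"older's inequality gives
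\begin{equation}\label{eq:eta}
\eta(N)\le C_G(N)+|D|^{1/s}C'_G(N).
\end{equation}

\begin{remark}
In \cite{FTO} the inner norm in $C_G(N)$ is written over $0<\tau<t$. The layers integrate over $0<\tau<T$, so the proof there needs the expansion of $G$ extended by zero. This is also the expansion constructed in \cite[Appendix C]{FTO}, and we read the hypothesis in this way.

Our restriction $r<\infty$ loses nothing. Suppose $r=\infty$, and take a bounded $u_0\ne0$ annihilated by all $\psi^0_m$. Then $\|S(t)u_0\|_{L^s}\le C_G'(N)\|u_0\|_{L^s}$ for almost every $t$. Letting $t\to0$ gives $C'_G(N)\ge1$, so the hypothesis of \cite{FTO} fails.
\end{remark}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{ass:L}--\ref{ass:T} hold. There are $c,C,\kappa>0$ with the following property. Let $\epsilon\in(0,1/16)$, and let the basis functions and the rank satisfy $\eta(N)\le c\,\epsilon^\kappa$. Then there is $\Gamma\in\NO$ with one neuron in each layer such that
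\[
\sup_{u_0\in B_R}\|\Gamma^+(u_0)-\Gamma(u_0)\|_{L^r(0,T;L^s)}\le\epsilon .
\]
Its size can be chosen as follows.
\begin{enumerate}[\rm(i)]
\item In general, $\displaystyle L=H\le C\,\frac{\log\epsilon^{-1}}{\log\log\epsilon^{-1}}$.
\item If $F\in C^{1,\alpha}_{\rm loc}(\R)$ for some $\alpha\in(0,1]$, then $L=H\le C\log\log\epsilon^{-1}$.
\item If $F$ is real analytic on $\R$, then $L=H=2$.
\end{enumerate}
The exponent $\kappa$ depends only on $\nu$ and $r$, and in case {\rm(ii)} also on $\alpha$.
\end{theorem}

By \eqref{eq:eta}, the condition on $N$ holds for all large $N$ under the hypotheses of \cite{FTO}. Hence (i) contains and improves \eqref{eq:old}. Case (ii) includes $\pm|u|^{p-1}u$ and $\pm|u|^p$ for every $p>1$. Case (iii) includes all polynomials, and the resulting network applies the activation only once, to one scalar function.

If $\eta(N)=O(N^{-\gamma})$ for some $\gamma>0$, then $N=O(\epsilon^{-\kappa/\gamma})$ suffices. The total number $O(LN^2)$ of parameters is then polynomial in $\epsilon^{-1}$. The description of $F$ is stored in the coefficients $C^{(\ell)}_{n,m}$ and $b_n^{(0)}$, so there is no conflict with lower bounds on the number of parameters such as those in \cite{Sch,Yar}.

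\begin{proof}[Sketch of proof]
The complete proof is in Appendix \ref{app:main}. We first replace \eqref{eq:mild} by a system
\[
U=b(u_0)+AF(U)
\]
for the values of the solution at polynomially many points of $Q$. The points are chosen at random, so no smoothness of $G$ is needed. The matrix $A$ inherits the Volterra structure of $K$, and $\|A^k\|\le C^k/k!$.

Picard's iteration for this system gives (i), and a variant of Newton's iteration gives (ii). For analytic $F$, each $F(U_j)$ is a superposition of cosines of linear functionals of $u_0$, with total weight independent of the number of points. This gives (iii). Finally, each step of these algorithms is carried out by one neuron, using time slots.
\end{proof}

\subsection{Approximation without increasing the rank}

Theorem \ref{thm:main} asks for the accuracy $\epsilon^\kappa$ in the expansion of $G$, while \eqref{eq:old} asks for $\epsilon$. For product bases this difference can be removed.

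\begin{assumption}\label{ass:prod}
For $0<t<t+h\le T$,
\begin{equation}\label{eq:an}
\|S(t+h)-S(t)\|_{L^\infty\to L^s}\le Ch/t .
\end{equation}
Moreover, $\operatorname{span}\{\varphi_n\}=\cT\otimes E$ and $\operatorname{span}\{\psi_m\}=\cT\otimes E'$, where $1\in E\subset L^\infty(D)$ and $E'\subset L^{s'}(D)$. The space $\cT$ has dimension $n_t$ and is one of the following:
\begin{itemize}
\item the step functions on a partition of $(0,T)$ into $n_t$ intervals, the first of which has length at least $T/n_t$;
\item the real trigonometric polynomials of degree at most $(n_t-1)/2$ with a period $T'\ge T$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:same}
Suppose that Assumptions \ref{ass:L}--\ref{ass:prod} hold, and let $\epsilon\in(0,1/16)$. Assume one of the following conditions.
\begin{enumerate}[\rm(a)]
\item $\eta(N)\le\epsilon$ and $n_t\ge\epsilon^{-2}$.
\item $C_G(N),C'_G(N)\le\epsilon$ and $r\le2$.
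\item $C_G(N),C'_G(N)\le\epsilon$, the space $\cT$ consists of step functions, and
\[
|G(t,x,y)|\le Ct^{-d/2}e^{-|x-y|^2/(Ct)}\qquad(0<t\le1).
\]
\end{enumerate}
Then there is $\Gamma\in\NO$, with this rank $N$, such that
\[
\sup_{u_0\in B_R}\|\Gamma^+(u_0)-\Gamma(u_0)\|_{L^r(0,T;L^s)}\le C\epsilon,\qquad
L\le C\frac{\log\epsilon^{-1}}{\log\log\epsilon^{-1}},\qquad H\le6L .
\]
All hidden layers after the first have the same weights.
\end{theorem}

\begin{remark}
In {\rm(b)} and {\rm(c)} the rank condition is that of \eqref{eq:old}, and the proof in \cite{FTO} also loses a constant factor in the error. The second order operators in \cite[Appendices A.1--A.4]{FTO} have Gaussian bounds and generate analytic semigroups on $L^s$ for $1<s<\infty$ (see \cite{Ouh}), which gives \eqref{eq:an}. Thus {\rm(b)} covers the Fourier neural operators of \cite[Appendix C]{FTO}, where $r=s=2$. Condition {\rm(c)} covers the Haar neural operators considered there, when the Haar system includes the constant function and is truncated at a fixed level in each variable.
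\end{remark}

Condition (a) gives fully explicit bounds in every dimension.

\begin{corollary}\label{cor}
Let $\cL$ be the Dirichlet Laplacian and $r=s=2$, and suppose that Assumptions \ref{ass:F} and \ref{ass:T} hold. With basis functions independent of $F$, accuracy $\epsilon\in(0,1/16)$ is achieved with
\[
L\le H\le C\frac{\log\epsilon^{-1}}{\log\log\epsilon^{-1}},\qquad N\le C\epsilon^{-d-2}.
\]
\end{corollary}

Theorem \ref{thm:same} and Corollary \ref{cor} are proved in Appendix \ref{app:same}.

\subsection{Lower bounds}

\begin{proposition}\label{prop:lower}
Suppose that Assumptions \ref{ass:L}--\ref{ass:T} hold, and put $\operatorname{err}(\Gamma):=\sup_{u_0\in B_R}\|\Gamma^+(u_0)-\Gamma(u_0)\|_Y$.
\begin{enumerate}[\rm(i)]
\item If $F$ is not affine on $[-R,R]$, then $\operatorname{err}(\Gamma)\ge c$ for every neural operator of depth $1$.
\item If $\cL$ is the Dirichlet or Neumann Laplacian, then $\operatorname{err}(\Gamma)\ge cN^{-2/(rd)}$ for every neural operator of rank $N$, whatever its depth, number of neurons and basis functions.
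\end{enumerate}
\end{proposition}

Since $H\ge L$, part (i) shows that Theorem \ref{thm:main} (iii) is optimal in both $L$ and $H$. The proof is in Appendix \ref{app:lower}.

\section{Discussion}

For the architecture of Definition \ref{def:NO}, the number of neurons need not reflect the cost of approximating $F$. In our constructions it counts only the sequential steps of a solver. For the product bases of Theorem \ref{thm:same}, the rank needed for the Green function already provides enough room to store $F$.

The results have several limitations. We do not know whether the bounds in Theorem \ref{thm:main} (i) and (ii) are optimal at polynomial rank. We have not optimized $\kappa$, and we do not know whether $\kappa=1$ is possible for arbitrary bases. As in \cite{FTO}, we use full coefficient arrays $C^{(\ell)}_{n,m}$ and impose no bound on the weights. In particular, we make no claim about diagonal Fourier multipliers or about finding the weights by training.

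\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Throughout this appendix, $u_0\in B_R$, $u=\Gamma^+(u_0)$, and $h\in(0,1)$ is sufficiently small. Constants do not depend on $h$. We call a quantity \emph{moderate} if its absolute value is at most $Ch^{-k}$, where $k$ depends only on $\nu$, and in case (ii) also on $\alpha$.

We begin with a standard sampling estimate.

\begin{lemma}\label{lem:sample}
Let $\omega,\omega_1,\dots,\omega_M$ be independent and identically distributed, and let $P\ge1$. Let $\Phi$ be a measurable map into a separable real Hilbert space with $\|\Phi(\omega)\|\le P$. Let $\phi(\omega,y)$ be measurable and $P$-Lipschitz in $y\in\R$, with $|\phi(\omega,0)|\le P$. Then
\[
\mathbb E\sup_{\|\xi\|\le P}\Big|\frac1M\sum_{j=1}^M\phi\big(\omega_j,\langle\Phi(\omega_j),\xi\rangle\big)-\mathbb E\,\phi\big(\omega,\langle\Phi(\omega),\xi\rangle\big)\Big|\le\frac{5P^3}{\sqrt M}.
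\]
\end{lemma}

\begin{proof}
The part $\phi(\omega,0)$ contributes at most $P/\sqrt M$. We subtract it and assume $\phi(\omega,0)=0$. Let $\varepsilon_j$ be independent random signs. The contraction inequality \cite[Theorem 4.12]{LT} states that
\[
\mathbb E\sup_{y}\Big|\sum_j\varepsilon_j\phi_j(y_j)\Big|\le2\,\mathbb E\sup_{y}\Big|\sum_j\varepsilon_jy_j\Big|
\]
when $y$ ranges over a bounded subset of $\R^M$ and the $\phi_j$ are $1$-Lipschitz with $\phi_j(0)=0$. By symmetrization and this inequality, the remaining expectation is at most
\[
\frac{4P^2}M\,\mathbb E\Big\|\sum_j\varepsilon_j\Phi(\omega_j)\Big\|\le\frac{4P^3}{\sqrt M}.\qedhere
\]
\end{proof}

The rest of the proof has four steps.

\medskip\noindent{\bf Step 1.} We reduce \eqref{eq:mild} to a finite system. For a matrix $A$, put $A^\sharp:=(|A_{ij}|)$.

\begin{lemma}\label{lem:disc}
There is $\vartheta\in C_c^\infty(\R)$ such that, with $f:=\vartheta F$, the following holds for all small $h$. There exist a moderate integer $M$, times $t_1,\dots,t_M\in(0,T)$, a matrix $A\in\R^{M\times M}$, functions $a_1,\dots,a_M$ on $Q$, and vectors $b,\ell\in\R^M$ depending linearly on $u_0$, with these properties.
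\begin{enumerate}[\rm(a)]
\item $a_j=K\tilde a_j$, $b_j=\langle\tilde b_j,Su_0\rangle$ and $\ell_j=\langle\tilde\ell_j,Su_0\rangle$, where $\tilde a_j,\tilde b_j,\tilde\ell_j$ have moderate norms in $L^\infty(Q)$.
\item $\sum_j|a_j|\le C$, and $A_{ij}=0$ unless $t_j<t_i$. With $C_1:=C_0^2+1$,
\[
\|(A^\sharp)^k\|\le\frac{(C_1T)^k}{k!}\quad(k\ge0),\qquad\sum_{j:\,t_j<\delta}|A_{ij}|\le2C_1\delta\quad(\delta\ge h).
\]
\item For every $u_0\in B_R$, the system $U=b+Af(U)$ has a unique solution. We have $|b|,|U|\le C$, $f(U)=F(U)$, and
\[
\Big\|u-\sum_j\big(\ell_j+f(U_j)\big)a_j\Big\|_Y\le Ch^{1/r}.
\]
\item For each rational $\delta>0$ there is a compact set $\mathcal C_\delta\subset L^2(D)$, independent of $h$, such that $b_j=\langle y_j,u_0\rangle$ with $y_j\in\mathcal C_\delta$ whenever $t_j\ge\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Removing the singularity.} For a bounded function $a$ on $(0,\infty)$, let $K_a$ be the operator with kernel
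\[
k_a\big((t,x),(\tau,y)\big):=a(t-\tau)G(t-\tau,x,y),
\]
understood to be zero for $\tau\ge t$. The semigroup law gives $K_aK_{a'}=K_{a*a'}$ and $K_a[a'Su_0]=(a*a')Su_0$ almost everywhere, where $*$ is convolution on the half line.

Put $\rho:=h^{-1}1_{(h,2h)}$ and $\chi:=1*\rho$. Then $K_\chi=KK_\rho$. By \eqref{eq:G}, the kernels $k_\rho$ and $k_\chi$ have moderate suprema, so $K_\rho v$ and $K_\chi v$ are defined at every point. Writing $\|\cdot\|_{1,\infty}$ for the norm of $L^1(0,T;L^\infty(D))$, we also have
\begin{equation}\label{eq:1inf}
\|K_\rho v\|_{1,\infty}\le C_0\|v\|_{1,\infty},\qquad\sup_Q|K_\chi v|\le C_0\|v\|_{1,\infty}.
\end{equation}
Define, at every point of $Q$,
\[
p:=K_\rho[\rho Su_0],\qquad\beta:=K_\chi K_\rho p,\qquad w:=\beta+K_\chi K_\rho F(u).
\]
By \eqref{eq:1inf} and Assumption \ref{ass:T}, there is $R_1$ independent of $h$ and $u_0$ that bounds $\sup|\beta|$, $\sup|w|$ and $\|u\|_{L^\infty}$. Choose $\vartheta=1$ on $[-R_1-1,R_1+1]$.

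Almost everywhere, $\beta=(\chi*\rho*\rho*\rho)Su_0$ and $K_\chi K_\rho=K_{\chi*\rho}$. Both convolutions take values in $[0,1]$ and equal $1$ on $[8h,\infty)$. Hence $|w-u|\le C(h+1_{\{t<8h\}})$ almost everywhere. In particular $\|f(w)-F(u)\|_{1,\infty}\le Ch$, and we obtain
\begin{equation}\label{eq:w}
\|w-u\|_Y\le Ch^{1/r},\qquad\sup_Q|w-\beta-K_\chi K_\rho f(w)|\le Ch .
\end{equation}

\emph{Choosing the points.} Let $z_j=(t_j,x_j)$, $1\le j\le M$, be independent and uniformly distributed in $Q$. Put
\[
\mathcal E[v]:=\Big|\frac{|Q|}M\sum_jv(z_j)-\int_Qv\Big|,\qquad Q_l:=Q\cap\{lh\le t<(l+1)h\}.
\]
For $\zeta\in Q$ let
\[
\Delta(\zeta):=\sup_{u_0}\mathcal E[k_\rho(\zeta,\cdot)p]+\sup_{u_0}\mathcal E[k_\rho(\zeta,\cdot)f(w)]+\sum_{0\le l<T/h}\mathcal E\big[|k_\rho(\zeta,\cdot)|1_{Q_l}\big].
\]
We have $p(z)=\langle k_\rho(z,\cdot),\rho Su_0\rangle$ and $w(z)=\langle k_\chi(z,\cdot),K_\rho(p+F(u))\rangle$. All four factors have moderate norms in $L^2(Q)$. We enlarge the suprema in $\Delta$ by letting the second factors range over a ball of moderate radius in $L^2(Q)$. By separability, this also makes $\Delta$ measurable.

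Lemma \ref{lem:sample} applies to each term of $\Delta$. It shows that $\sqrt M\,\mathbb E\Delta(\zeta)$ is moderate, uniformly in $\zeta$ and $M$. By Markov's inequality, there is a moderate $M$ for which
\begin{equation}\label{eq:good}
\sup|k_\chi|\int_Q\Delta(\zeta)\,d\zeta\le h
\end{equation}
has positive probability. Fix a sample that satisfies \eqref{eq:good} and avoids the null set specified in the proof of (d) below. Define
\[
a_j:=\frac{|Q|}MK_\chi[k_\rho(\cdot,z_j)],\qquad A_{ij}:=a_j(z_i),\qquad b_j:=\beta(z_j),\qquad\ell_j:=p(z_j).
\]
Property (a) follows from $K_\chi=KK_\rho$, Fubini's theorem and the bounds on $k_\rho,k_\chi$.

\emph{Proof of (b).} By \eqref{eq:good}, \eqref{eq:G} and $\chi*\rho\le1$, for every $z\in Q$ and every $l$,
\[
\sum_{j:\,z_j\in Q_l}|a_j(z)|\le\int_Q|k_\chi(z,\zeta)|\int_{Q_l}|k_\rho(\zeta,z')|\,dz'd\zeta+h\le C_1h .
\]
Summing over $l$ gives the bounds on $\sum_j|a_j|$ and on $\sum_{t_j<\delta}|A_{ij}|$. Since $\chi$ and $\rho$ vanish on $(0,h]$, we have $A_{ij}=0$ unless $t_i-t_j>2h$. Thus only slabs with $(l+2)h<t_i$ contribute to row $i$. For every nondecreasing $\omega\ge0$ it follows that
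\[
\sum_j|A_{ij}|\,\omega(t_j)\le C_1h\sum_{l:\,(l+2)h<t_i}\omega((l+1)h)\le C_1\int_0^{t_i}\omega(\tau)\,d\tau .
\]
By induction, the $i$th row sum of $(A^\sharp)^k$ is at most $(C_1t_i)^k/k!$. This proves (b). By iteration we also obtain a discrete Gronwall inequality: for $a,\gamma\ge0$,
\begin{equation}\label{eq:gron}
0\le x_i\le a+\gamma(A^\sharp x)_i\ \text{ for all }i\quad\Longrightarrow\quad|x|\le ae^{\gamma C_1T}.
\end{equation}

\emph{Proof of (c).} The system is solved uniquely in increasing order of $t_i$. By \eqref{eq:good},
\begin{equation}\label{eq:quad}
\sup_Q\Big|\beta-\sum_j\ell_ja_j\Big|\le h,\qquad\sup_Q\Big|K_\chi K_\rho f(w)-\sum_jf(w(z_j))a_j\Big|\le h .
\end{equation}
By \eqref{eq:w} and \eqref{eq:quad}, the vector $(w(z_i))_i$ solves the system up to an error $Ch$. Since $f$ is Lipschitz, \eqref{eq:gron} gives $|U_i-w(z_i)|\le Ch$. For small $h$ we get $|U|\le R_1+1$, so that $f(U)=F(U)$. Also $|b|\le R_1$. Finally, $\sum_j(\ell_j+f(U_j))a_j$ differs from $w$ by at most $Ch$, and the first bound in \eqref{eq:w} completes (c).

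\emph{Proof of (d).} We may assume $\delta<T$. The definition of $\beta$ makes sense for $u_0\in L^2(D)$. For almost every $(t,x)$ with $t\ge\delta$,
\[
|\beta(t,x)|\le\|S(t)u_0\|_{L^\infty}\le C_\delta\|S(\delta/2)u_0\|_{L^2},
\]
where $C_\delta$ does not depend on $h$. The two outer expressions are continuous in $u_0\in L^2(D)$. By separability, the inequality between them holds outside a single null set for all $u_0$ and all rational $\delta$. This is the null set avoided above. By the Riesz representation theorem, $y_j$ lies in the image under $S(\delta/2)^*$ of the closed ball of radius $C_\delta$ in $L^2(D)$. This image is compact.
\end{proof}

\noindent{\bf Step 2.} We solve the finite system in few steps. A \emph{step} is a map between Euclidean spaces of moderate dimension, each of whose coordinates has the form
\[
x\longmapsto\sum_kc_k\,\phi_k(\omega_k\cdot x+\theta_k).
\]
The number of terms and all coefficients must be moderate. Each $\phi_k$ is the identity, the square, the cosine, $f$, or, in case (ii), $f'$. Copying entries is a step. So is multiplying two matrices, since $4yy'=(y+y')^2-(y-y')^2$.

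A \emph{program} is a sequence of steps $\mathcal S_1,\dots,\mathcal S_J$, independent of $u_0$, with uniform moderate bounds and $J+1\le h^{-1}$. Put $h_1:=h^2/M$. A \emph{run} of the program for $u_0$ is any sequence $x^0,\dots,x^J$ with
\[
|x^0-(b,\ell)|\le h_1,\qquad|x^i-\mathcal S_i(x^{i-1})|\le h_1\quad(1\le i\le J).
\]
In a run, a vector in $\R^M$ or an $M\times M$ matrix that is only copied changes by at most $h$ in norm. The programs below copy $b$ and $\ell$ until the last step.

\begin{lemma}\label{lem:prog}
There is a program such that every run, for every $u_0\in B_R$, has uniformly moderate entries and satisfies $|x^J-\ell-f(U)|\le Ch$. In cases {\rm(i), (ii), (iii)} of Theorem \ref{thm:main} we can take, respectively,
\[
J\le C\frac{\log h^{-1}}{\log\log h^{-1}},\qquad J\le C\log\log h^{-1},\qquad J=1 .
\]
\end{lemma}

\begin{proof}
Let $L_f$ be the Lipschitz constant of $f$.

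\smallskip\emph{Case (i).} Use the steps $V^{k+1}=b+Af(V^k)$, starting from $V^0=0$. In any run,
\[
|V_i^{k+1}-U_i|\le2h+L_f\sum_j|A_{ij}|\,|V^k_j-U_j|.
\]
Lemma \ref{lem:disc} (b) therefore gives
\begin{equation}\label{eq:picard}
|V^k-U|\le Ch+C\frac{(L_fC_1T)^k}{k!}.
\end{equation}
By Stirling's formula this is at most $Ch$ for some $k\le C\log h^{-1}/\log\log h^{-1}$. The last step outputs $\ell+f(V^k)$.

\smallskip\emph{Case (ii).} Put
\[
\mathcal F(V):=V-b-Af(V),\qquad\cJ(V):=I-A\operatorname{diag}f'(V),\qquad\cJ_*:=\cJ(U).
\]
Lemma \ref{lem:disc} (b) and the Neumann series give
\[
\|\cJ(V)\|+\|\cJ(V)^{-1}\|\le C,\qquad\|\cJ(V)-\cJ(V')\|\le C|V-V'|^\alpha .
\]
The program stores a vector $V$ and a matrix $Z$. We measure their error by
\[
e:=\max\{|V-U|^\alpha,\ \|I-Z\cJ_*\|\}
\]
and update them by
\[
V^+:=V-Z\mathcal F(V),\qquad Z^+:=2Z-Z\cJ(V^+)Z .
\]
Suppose $e\le1$. Then $|V|,\|Z\|\le C$. We have $|\mathcal F(V)-\cJ_*(V-U)|\le C|V-U|^{1+\alpha}$, and
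\begin{align*}
V^+-U&=(I-Z\cJ_*)(V-U)-Z\big(\mathcal F(V)-\cJ_*(V-U)\big),\\
I-Z^+\cJ_*&=(I-Z\cJ_*)^2+Z\big(\cJ(V^+)-\cJ_*\big)Z\cJ_* .
\end{align*}
The first identity gives $|V^+-U|\le Ce^{1+1/\alpha}$, and the second then gives $e^+\le Ce^{1+\alpha}$.

One update consists of a bounded number of steps acting on vectors and matrices of bounded norm. In a run, the computed $V^+$ and $Z^+$ therefore differ from the exact ones by at most $Ch$ and $Ch^\alpha$, respectively. Thus $e^+\le C_2\max\{e^{1+\alpha},h^\alpha\}$ for some $C_2\ge1$. With $\gamma:=C_2^{1/\alpha}$ this reads
\[
\gamma e^+\le\max\{(\gamma e)^{1+\alpha},\ \gamma C_2h^\alpha\}.
\]
If initially $\gamma e\le1/2$ and $h$ is small, then after $k$ updates
\[
\gamma e\le\max\{2^{-(1+\alpha)^k},\ \gamma C_2h^\alpha\}.
\]
Hence $|V-U|\le Ch$ after $C\log\log h^{-1}$ updates, and we output $\ell+f(V)$.

To initialize, compute $V$ by $k_0$ Picard steps and put $Z:=\sum_{k<k_0}(I-\cJ(V))^k$. Then
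\[
\|Z\|\le e^{L_fC_1T},\qquad\|I-Z\cJ(V)\|=\|(I-\cJ(V))^{k_0}\|\le\frac{(L_fC_1T)^{k_0}}{k_0!}.
\]
This takes $O(k_0)$ steps, and the errors of a run change $e$ by at most $C(k_0)h^\alpha$. By \eqref{eq:picard}, a sufficiently large constant $k_0$ gives $\gamma e\le1/2$ for all small $h$.

\smallskip\emph{Case (iii).} Let $\delta\in(0,1)$ be rational and $h\le\delta$. Until $\delta$ is fixed, constants do not depend on it. Let $\cA$ be the space of functions
\[
g(\xi)=\int_{\R^M}e^{\mathrm i\omega\cdot\xi}\,d\mu(\omega),\qquad\|g\|_\cA:=\int(1+\delta|\omega|_1)\,d|\mu|<\infty,
\]
where $\mu$ is a complex measure. The weight is submultiplicative, so $\cA$ is a Banach algebra with unit, and $\sup|g|\le\|g\|_\cA$. If $\phi\in C_c^\infty(\R)$ is supported in a fixed interval and $a\in\R$, Fourier inversion gives
\begin{equation}\label{eq:uni}
\|\phi(\xi_j)\|_\cA+\|\phi((\xi_j-a)/\delta)\|_\cA\le C\|\phi\|_{C^3}.
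\end{equation}

Let $R_2$ bound $|b|$ and $|U|$ for all $u_0\in B_R$, and put $I_0:=[-4R_2,4R_2]$. By analyticity there is $r_0>0$ such that $\|F^{(k)}\|_{C^3(I_0)}\le Ck!\,(4r_0)^{-k}$, and such that the Taylor series of $F$ at any point of $I_0$ represents $F$ within distance $2r_0$. Choose $\phi_0,\phi_1\in C_c^\infty(\R)$ with $\phi_0=1$ on $[-R_2,R_2]$, $\operatorname{supp}\phi_0\subset[-2R_2,2R_2]$, and $\phi_1(y)=y$ on $[-1,1]$.

We first work near a fixed $u_0^*\in B_R$, with associated vectors $b^*,U^*$. For $X\in\cA$ with $\|X\|_\cA\le r_0$, define
\[
\mathcal N_j(X):=\begin{cases}
\displaystyle\sum_{k\ge0}\phi_0(\xi_j)\frac{F^{(k)}(\xi_j+U_j^*-b_j^*)}{k!}X^k-F(U_j^*),&t_j<\delta,\\[3mm]
\displaystyle\sum_{k\ge1}\frac{F^{(k)}(U_j^*)}{k!}\Big(X+\delta\phi_1\Big(\frac{\xi_j-b_j^*}\delta\Big)\Big)^k,&t_j\ge\delta .
\end{cases}
\]
By \eqref{eq:uni}, for small $\delta$ the term containing $\phi_1$ has norm at most $C\delta\le r_0$, and both series converge in $\cA$. Their norms are at most $C$ in the first case and $C(\|X\|_\cA+\delta)$ in the second.

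Define $X_i:=\sum_jA_{ij}\mathcal N_j(X_j)$ in increasing order of $t_i$. As long as the earlier $X_j$ have norm at most $r_0$, Lemma \ref{lem:disc} (b) gives
\[
\|X_i\|_\cA\le C_3\delta+C_3\sum_j|A_{ij}|\,\|X_j\|_\cA .
\]
Let $x$ solve $x_i=C_3\delta+C_3(A^\sharp x)_i$. By \eqref{eq:gron}, $|x|\le C_3\delta e^{C_3C_1T}$. We now fix $\delta$ so small that this is at most $r_0$. By induction, all $X_i$ are defined and $\|X_i\|_\cA\le x_i\le r_0$.

Suppose that $u_0\in B_R$ satisfies
\begin{equation}\label{eq:near}
|b_j-b_j^*|\le\delta\quad\text{whenever }t_j\ge\delta .
\end{equation}
Evaluate at $\xi=b$ and sum the Taylor series. Induction on $t_i$ gives
\begin{equation}\label{eq:local}
X_i(b)=(U_i-b_i)-(U_i^*-b_i^*),\qquad\mathcal N_i(X_i)(b)=F(U_i)-F(U_i^*).
\end{equation}

Next we patch these local formulas together. By Lemma \ref{lem:disc} (d), there are indices $j_1,\dots,j_q$, with $q\le C$, such that each $b_j$ with $t_j\ge\delta$ is within $\delta/4$ of some $b_{j_k}$, uniformly on $B_R$. Thus \eqref{eq:near} holds if $|b_{j_k}-b^*_{j_k}|\le\delta/2$ for all $k$.

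Take a finite smooth partition of unity on $[-R_2,R_2]$ whose supports have diameter at most $\delta/2$. Form its products in the variables $\xi_{j_1},\dots,\xi_{j_q}$. This gives at most $C$ functions $\pi$ with $\|\pi\|_\cA\le C$ and $\sum_\pi\pi(b)=1$. Discard those for which $\pi(b)=0$ for all $u_0\in B_R$. For each remaining $\pi$, choose $u_0^*$ with $\pi(b^*)\ne0$, and form $\pi\cdot(F(U_j^*)+\mathcal N_j(X_j))$. Let $g_j$ be the sum of these products. By \eqref{eq:local},
\[
\|g_j\|_\cA\le C,\qquad g_j(b)=F(U_j)\quad\text{for all }u_0\in B_R .
\]

Let $\mu_j$ be the measure of $g_j$. Taking real parts gives
\[
F(U_j)=\int\cos(\omega\cdot b+\theta_j(\omega))\,d|\mu_j|(\omega),\qquad0\le\theta_j<2\pi .
\]
The region $|\omega|_1>h^{-1}$ has mass at most $Ch$. Apply Lemma \ref{lem:sample}, with $\Phi(\omega)=\omega\in\R^M$, to the normalized restriction of $|\mu_j|$ to the remaining region, if it is nonzero. Since $|b|_2\le R_2\sqrt M$, we obtain a sum of moderately many cosines that is within $Ch$ of $F(U_j)=f(U_j)$ for all $u_0\in B_R$. Its coefficients have absolute sum at most $C$, and its frequencies satisfy $|\omega|_1\le h^{-1}$. Changing $b$ by $h_1$ therefore changes it by at most $Ch$. Adding $\ell_j$ gives the required single step.
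\end{proof}

\noindent{\bf Step 3.} We construct the time slots. The space of $g$ in the domain of $\cL$ with $g,\cL g\in L^\infty(D)$ is dense in $L^2(D)$, since it contains $t^{-1}\int_0^tS(\tau)v\,d\tau$ for every bounded $v$. The same holds for $\cL^*$, because $S(t)^*$ is strongly continuous on $L^2(D)$ and bounded on $L^\infty(D)$.

Fix $g$ in the first space with $\sigma(g)\ne0$. The functions $\sigma(g)$ and $\sigma(-g)$ are orthogonal. By density, we can therefore fix $g^*$ in the second space with
\[
\langle g^*,\sigma(g)\rangle=1,\qquad\langle g^*,\sigma(-g)\rangle=0 .
\]
Then $\langle g^*,g\rangle=1$, and $\langle g^*,\sigma(yg)\rangle=\sigma(y)$ for all $y\in\R$.

Divide $(0,T)$ into $W$ equal intervals $I_j$. Let $\lambda_j$ be the symmetric tent function of height $1$ on $I_j$, so that $\int\lambda_j^2=T/(3W)$. Put
\[
e_j:=\lambda_jg,\quad\tilde e_j:=\lambda_j'g+\lambda_j\cL g,\quad
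e_j^*:=\frac{3W}T\lambda_jg^*,\quad\tilde e_j^*:=\frac{3W}T(-\lambda_j'g^*+\lambda_j\cL^*g^*).
\]
Integrating the derivatives of $\tau\mapsto\lambda_j(\tau)S(t-\tau)g$ and $t\mapsto\lambda_j(t)S(t-\tau)^*g^*$ gives the first two of the identities
\begin{equation}\label{eq:slots}
K\tilde e_j=e_j,\qquad K^*\tilde e_j^*=e_j^*,\qquad\langle e_i^*,e_j\rangle=\delta_{ij},\qquad\Big\langle e_i^*,\sigma\Big(\sum_jy_je_j\Big)\Big\rangle=\sigma(y_i).
\end{equation}
The last two follow from the disjointness of the $I_j$. Define the writing and reading maps
\[
\cW y:=\sum_jy_jK_N\tilde e_j,\qquad\cR v:=\big(\langle\tilde e_i^*,K_Nv\rangle\big)_{i=1}^W .
\]
For every $W\times W$ matrix $Z$, the map $\cW Z\cR$ is admissible.

\begin{lemma}\label{lem:rw}
If $\eta(N)\le1$, then $|\cR\sigma(\cW y)-\sigma(y)|\le CW^3\eta(N)|y|$ for all $y\in\R^W$.
\end{lemma}

\begin{proof}
Put $v:=\sigma(\sum_jy_je_j)$ and $v_N:=\sigma(\cW y)$. Then $\|v\|_Y\le C|y|$, and
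\[
\|v_N-v\|_Y\le\eta(N)\Big\|\sum_jy_j\tilde e_j\Big\|_Y\le CW\eta(N)|y| .
\]
By \eqref{eq:slots}, the $i$th entry of $\cR v_N-\sigma(y)$ equals $\langle\tilde e_i^*,K_N(v_N-v)+(K_N-K)v\rangle$. The claim follows from $\|\tilde e_i^*\|_{L^\infty}\le CW^2$ and $\|K_N\|_{Y\to Y}\le C_0T+1$.
\end{proof}

\noindent{\bf Final step.} We represent the program of Lemma \ref{lem:prog} as a neural operator.

\begin{lemma}\label{lem:rep}
There is a moderate $P$ such that, if $\eta(N)\le1/P$, there exists $\Gamma\in\NO$ with $L=H=J+1$ and the following property. For every $u_0\in B_R$ there is a run with $\|\Gamma(u_0)-\sum_jx_j^Ja_j\|_Y\le h$.
\end{lemma}

\begin{proof}
Let $P_0\ge2$ be a moderate bound for the entries of all runs. It also bounds partial runs, since these can be completed by exact steps. For $|x|\le P_0$, the arguments of the functions $\phi_k$ lie in an interval of moderate length. On that interval, each $\phi_k$ has a moderate Lipschitz or $\alpha$-H\"older constant. Piecewise linear interpolation therefore gives
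\[
|\mathcal S_i(x)-\mathsf P_i\,\sigma(\mathsf Q_ix+\mathsf c_i)|\le h_1/2\qquad(|x|\le P_0),
\]
with matrices $\mathsf P_i,\mathsf Q_i$ and vectors $\mathsf c_i$ of moderate dimensions and entries.

To carry the biases, append a coordinate $x_*$ whose intended value is $1$. Define the linear maps
\[
\bar{\mathsf Q}_i(x,x_*):=(\mathsf Q_ix+\mathsf c_ix_*,\,x_*),\qquad\bar{\mathsf P}_i(y,y_*):=(\mathsf P_iy,\,y_*).
\]
After padding with zeros, every $\bar{\mathsf Q}_i$ maps into $\R^W$ for one moderate $W$. Put
\[
x^0:=\big((\langle\tilde b_j,S_Nu_0\rangle)_j,\ (\langle\tilde\ell_j,S_Nu_0\rangle)_j\big),\qquad\bar x^0:=(x^0,1),
\]
and define
\begin{align*}
\hat u^{(1)}&:=\cW\bar{\mathsf Q}_1\bar x^0,\qquad\hat u^{(2)}:=\sigma(\hat u^{(1)}),\\
\bar x^i=(x^i,x^i_*)&:=\bar{\mathsf P}_i\cR\hat u^{(i+1)}&&(1\le i\le J),\\
\hat u^{(i+2)}&:=\sigma(\cW\bar{\mathsf Q}_{i+1}\bar x^i)&&(1\le i\le J-1),\\
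\Gamma(u_0)=\hat u^{(J+2)}&:=\sum_jx_j^JK_N\tilde a_j .
\end{align*}
The function $\hat u^{(1)}$ has the form of an input layer, the next layer has pointwise weight $1$, and all later linear maps are admissible. Hence $\Gamma$ is a neural operator with $L=J+1$ and one channel in each layer.

Write $\eta=\eta(N)$. Below, $P_1$ and $P_2$ are moderate. By Lemma \ref{lem:disc} (a), $|x^0-(b,\ell)|\le P_1\eta$. As long as $|\bar x^0|,\dots,|\bar x^{i-1}|\le P_0$, Lemma \ref{lem:rw} gives
\[
|\bar x^i-\bar{\mathsf P}_i\sigma(\bar{\mathsf Q}_i\bar x^{i-1})|\le P_1\eta .
\]
The last coordinate yields $|x_*^i-1|\le iP_1\eta\le P_1\eta/h$. The other coordinates then yield
\[
|x^i-\mathcal S_i(x^{i-1})|\le h_1/2+P_2\eta .
\]
Choose $P$ so that $P_1\eta\le h_1$ and $P_2\eta\le h_1/2$. Then $x^0,\dots,x^i$ is a partial run and $|\bar x^i|\le P_0$, which closes the induction. Finally,
\[
\Big\|\Gamma(u_0)-\sum_jx_j^Ja_j\Big\|_Y\le\eta P_0\sum_j\|\tilde a_j\|_Y\le h,
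\]
after a further moderate increase of $P$.
\end{proof}

Lemmas \ref{lem:disc}, \ref{lem:prog} and \ref{lem:rep} give $\|\Gamma^+(u_0)-\Gamma(u_0)\|_Y\le Ch^{1/r}$ for all $u_0\in B_R$. Take $h=c'\epsilon^r$ with a sufficiently small constant $c'$. The error is then at most $\epsilon$. If $P\le Ch^{-k}$, the condition $\eta(N)\le1/P$ follows from $\eta(N)\le c\epsilon^{\kappa}$ with $\kappa=rk$. The bounds on $L=H=J+1$ follow from Lemma \ref{lem:prog}. This proves Theorem \ref{thm:main}.\qed

\section{Proofs of Theorem \ref{thm:same} and Corollary \ref{cor}}\label{app:same}

\noindent{\bf Step 1.} We show that the rank condition forces a high resolution in time.

\begin{lemma}\label{lem:res}
Under each of the conditions {\rm(a), (b), (c)}, we have $\eta(N)+n_t^{-1/2}\le C\epsilon$.
\end{lemma}

\begin{proof}
By \eqref{eq:eta}, only the bound on $n_t$ under (b) and (c) needs proof.

Assume (b). Use the functions in \eqref{eq:slots} with $W=2n_t$, and put $X_{ij}:=\langle e_i^*,K_N\tilde e_j\rangle$. Each function $t\mapsto\langle g^*,K_N\tilde e_j(t)\rangle$ lies in $\cT$, so $X$ has rank at most $n_t$. Hence $I-X$ is the identity on a subspace of dimension $n_t$, and its nuclear norm is at least $n_t$.

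Let $\Delta(t,x)$ be the inner norm in the definition of $C_G(N)$. Then $|(K-K_N)v|\le\Delta\|v\|_Y$ pointwise. For $|y|_2=1$ and $r\le2$,
\[
\Big\|\sum_jy_j\tilde e_j\Big\|_Y\le CW^{1-1/r}|y|_r\le CW^{1/2}.
\]
We have $(I-X)_{ij}=\langle e_i^*,(K-K_N)\tilde e_j\rangle$ and $|e_i^*|\le CW1_{I_i\times D}$. Thus row $i$ of $I-X$ has Euclidean norm at most $CW^{3/2}\int_{I_i\times D}\Delta$. The nuclear norm is at most the sum of the row norms. Therefore $n_t\le Cn_t^{3/2}C_G(N)$, as required.

Assume (c). By the previous case we may assume $r>2$. Strong continuity gives $\iint G(t,x,y)\,dxdy\to|D|$ as $t\to0$. For $a>0$ and $0<\theta<1$, let
\[
O_t:=\{(x,y)\in D\times D:|x-y|\le a\sqrt{\theta t}\}.
\]
By the Gaussian bound, we can choose $a$ so large that the integral of $|G(\theta t)|$ outside $O_t$ is at most $|D|/8$, for all $\theta$ and $t\le1$. We then choose $\theta$ so small that $\iint_{O_t}|G(t)|\le Ca^d\theta^{d/2}\le|D|/8$. Integrating over $O_t$ shows that, for some $t_*>0$,
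\[
\|G(\theta t)-G(t)\|_{L^1(D\times D)}\ge|D|/2\qquad\text{for almost every }t<t_* .
\]
The kernel $G_N^0(t)$ is constant on $(0,T/n_t)$. Hence $\Delta_0(t):=\|G(t)-G^0_N(t)\|_{L^1(D\times D)}$ satisfies $\Delta_0(\theta t)+\Delta_0(t)\ge|D|/2$ for almost every $t<\min\{t_*,T/n_t\}$. Taking $L^r$ norms gives
\[
n_t^{-1/2}\le n_t^{-1/r}\le C\|\Delta_0\|_{L^r(0,T)}\le C\,C_G'(N).\qedhere
\]
\end{proof}

If $\epsilon$ is bounded below by a constant, $\Gamma=0$ satisfies the theorem. We may therefore assume $n_t\ge81$. Put
\[
q:=\lfloor\sqrt{n_t}/3\rfloor,\qquad W:=q(q+1).
\]
Then $q^{-1}\le C\epsilon$ and $W\le(n_t-1)/2$. Let $f=\vartheta F$ be as in Lemma \ref{lem:disc}, so that $f(u)=F(u)$. Interpolate $f$ at $q+1$ equally spaced knots $\theta_0,\dots,\theta_q$ spanning an interval that contains its support. This gives
\begin{equation}\label{eq:fq}
f_q=\sum_{j=0}^q\gamma_j\,\sigma(\cdot-\theta_j),\qquad\sup_\R|f-f_q|\le C/q,\qquad\sup_\R|f_q|\le\sup_\R|f| .
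\end{equation}

\medskip\noindent{\bf Step 2.} We discretize time on the graded mesh
\[
J_k:=[T(k-1)^2/q^2,\ Tk^2/q^2),\qquad1\le k\le q .
\]
Let $P_1v:=0$, and for $k\ge2$ let $P_kv$ be the time average of $v$ over the preceding interval $J_{k-1}$. Put $\cP v:=\sum_k1_{J_k}P_kv$. Since $|J_k|\le3|J_{k-1}|$, the operator $\cP$ has norm at most $3$ on $L^1(0,T;L^s)$.

\begin{lemma}\label{lem:time}
For every $u_0\in B_R$ we have $\|u-\cP u\|_{L^1(0,T;L^s)}\le C/q$.
\end{lemma}

\begin{proof}
Let $0<t<t+h\le T$. Restarting \eqref{eq:mild} at time $t/2$ gives
\begin{align*}
u(t+h)-u(t)={}&\big(S(t/2+h)-S(t/2)\big)u(t/2)+\int_{t/2}^{t/2+h}S(t+h-\tau)f(u(\tau))\,d\tau\\
&+\int_{t/2}^tS(t-\tau)\big(f(u(\tau+h))-f(u(\tau))\big)\,d\tau .
\end{align*}
For fixed $h$, the function $\omega(t):=th^{-1}\|u(t+h)-u(t)\|_{L^s}$ is bounded. By \eqref{eq:an} it satisfies $\omega(t)\le C+C\int_0^t\omega$, so $\omega\le C$ independently of $h$. Consequently $\|u(t)-P_ku\|_{L^s}\le C/k$ for $t\in J_k$ and $k\ge3$. The same bound holds for $k=1,2$ because $u$ is bounded. Since $|J_k|\le2Tk/q^2$, summation over $k$ proves the lemma.
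\end{proof}

\noindent{\bf Step 3.} We construct slots inside $\cT$. The symbols $\lambda_j,\cW,\cR$ are redefined from here on.

\begin{lemma}\label{lem:Tslots}
There are $\lambda_1,\dots,\lambda_W\in\cT$ with the following property. For any $P,\delta>0$ there are $\lambda_1^*,\dots,\lambda_W^*,\mu\in\cT$ such that
\[
\Big|\int_0^T\lambda_i^*\,\sigma\Big(\sum_jy_j\lambda_j-\sigma(\mu)\Big)dt-\sigma(y_i)\Big|\le\delta\qquad(|y|\le P,\ 1\le i\le W).
\]
\end{lemma}

\begin{proof}
For step functions, let $\lambda_j$ be indicators of distinct intervals of the partition, and take $\lambda_j^*=\lambda_j/\int\lambda_j$ and $\mu=0$.

In the trigonometric case, fix distinct points $s_1,\dots,s_W\in(0,T)$ and put
\[
p_j(t):=1-\cos\frac{2\pi(t-s_j)}{T'},\qquad p:=\prod_jp_j,\qquad\lambda_j:=\prod_{i\ne j}\frac{p_i}{p_i(s_j)} .
\]
These functions have degree at most $W$, so they lie in $\cT$, and $\lambda_j(s_i)=\delta_{ij}$. On $[0,T]$ the function $p\ge0$ vanishes only at the $s_j$, each time to order exactly two. For small $a>0$, the set $\{p\le a\}$ is therefore a union of disjoint intervals $O_j\ni s_j$ whose lengths are comparable to $\sqrt a$ as $a\to0$.

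Take $\lambda_i^*:=\lambda_i/|O_i|$ and $\mu:=a'(p-a)$. As $a'\to\infty$, the integral in the statement converges, uniformly for $|y|\le P$, to
\[
\frac1{|O_i|}\sum_k\int_{O_k}\lambda_i\,\sigma\Big(\sum_jy_j\lambda_j\Big)dt .
\]
As $a\to0$, the term $k=i$ tends to $\sigma(y_i)$. The other terms tend to $0$, because $\lambda_i(s_k)=0$ and $|O_k|/|O_i|$ stays bounded. These limits are again uniform in $y$. Choose first $a$ and then $a'$.
\end{proof}

\noindent{\bf Final step.} Label the slots by pairs $(k,j)$ with $1\le k\le q$ and $0\le j\le q$. Choose $P$ to bound
\[
\|P_k(S_Nu_0+K_Nv)-\theta_j\|_{L^\infty(D)}
\]
for all $k,j$, all $u_0\in B_R$ and all $v$ with $\|v\|_{L^\infty(Q)}\le\sup|f|+1$. This is possible because $S_N$ and $K_N$ are bounded maps into a finite-dimensional subspace of $L^\infty(Q)$. Apply Lemma \ref{lem:Tslots} with this $P$ and with $\delta\sum_j|\gamma_j|\le1/q$. Define
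\begin{gather*}
(\cW v)(t,x):=\sum_{k,j}\lambda_{k,j}(t)(P_kv)(x),\qquad
(\cR v)(t,x):=\sum_{k,j}1_{J_k}(t)\,\gamma_j\int_0^T\lambda^*_{k,j}(\tau)v(\tau,x)\,d\tau,\\
z:=\cW S_Nu_0-\sum_{k,j}\theta_j\lambda_{k,j}.
\end{gather*}
Starting from $v^0:=0$, put
\begin{equation}\label{eq:iter}
v^{i+1}:=\sigma\big(\cW K_N\cR v^i+z-\sigma(\mu)\big),\qquad\Gamma(u_0):=S_Nu_0+K_N\cR v^J .
\end{equation}

We check that $\Gamma$ is a neural operator of rank $N$. The map $\cW$ preserves $\cT\otimes E$, and the adjoint of $\cR$ preserves $\cT\otimes E'$. Hence $\cW K_N\cR$ and $K_N\cR$ are admissible. Since $1\in E$, the triple $(S_Nu_0,z,\mu)$ is an input layer. The first hidden layer produces the six channels
\[
\big(0,\ \sigma(S_Nu_0),\ \sigma(-S_Nu_0),\ \sigma(z),\ \sigma(-z),\ \sigma(\mu)\big).
\]
Each later hidden layer copies the last five channels and updates the first by \eqref{eq:iter}, using $y=\sigma(y)-\sigma(-y)$. The output layer forms $\Gamma(u_0)$. Thus $L=J+2$ and $H\le6L$.

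To estimate the error, put $g^i:=\cR v^i$ and $w^i:=S_Nu_0+K_Ng^i$. Then
\[
v^{i+1}=\sigma\Big(\sum_{k,j}(P_kw^i-\theta_j)\lambda_{k,j}-\sigma(\mu)\Big).
\]
Apply Lemma \ref{lem:Tslots} at almost every $x$. Together with \eqref{eq:fq}, it gives by induction
\[
\|g^{i+1}-f_q(\cP w^i)\|_{L^\infty(Q)}\le1/q,\qquad\|g^{i+1}\|_{L^\infty(Q)}\le\sup|f|+1 .
\]
By \eqref{eq:mild} and Lemma \ref{lem:res},
\begin{equation}\label{eq:wi}
w^i-u=K(g^i-f(u))+\xi^i,\qquad\|\xi^i\|_Y\le C\eta(N)\le C\epsilon,
\end{equation}
where $\xi^i:=(S_N-S)u_0+(K_N-K)g^i$.

Let $\omega_i(t):=\|g^i-f(u)\|_{L^1(0,t;L^s)}$. We have $\|K(g^i-f(u))(t)\|_{L^s}\le C_0\omega_i(t)$. The same bound holds after applying $\cP$, since $\cP$ averages only over earlier times. Moreover,
\[
|g^{i+1}-f(u)|\le C/q+L_f|\cP(w^i-u)|+L_f|\cP u-u| .
\]
Lemma \ref{lem:time} and \eqref{eq:wi} now give
\[
\omega_{i+1}(t)\le C\epsilon+L_fC_0\int_0^t\omega_i(\tau)\,d\tau,
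\qquad\text{and hence}\qquad
\omega_J(T)\le C\epsilon+C\frac{(L_fC_0T)^J}{J!}.
\]
The last term is at most $C\epsilon$ for some $J\le C\log\epsilon^{-1}/\log\log\epsilon^{-1}$. Since $\Gamma(u_0)=w^J$, \eqref{eq:wi} yields $\|\Gamma(u_0)-u\|_Y\le C\epsilon$. This proves Theorem \ref{thm:same}.\qed

\begin{proof}[Proof of Corollary \ref{cor}]
Let $\mu_1\le\mu_2\le\cdots$ be the Dirichlet eigenvalues, so that $\mu_k\ge ck^{2/d}$. Let $E_0$ be the span of the first $k$ eigenfunctions, which are bounded by Assumption \ref{ass:L}. Put $E=E':=E_0+\R1$, and let $\cT$ be the step functions on $n_t$ equal intervals. Take $\psi_m^0=\psi_m(0,\cdot)$; these functions span $E$. Assumption \ref{ass:prod} holds, with \eqref{eq:an} given by the spectral theorem.

Let $\Pi$ be the orthogonal projection of $L^2(Q)$ onto $\cT\otimes E_0$. Then $K_N:=\Pi K\Pi$ and $S_N:=\Pi S$ have kernels of the required form. By the spectral theorem, $S$ maps $L^2(D)$, and $K,K^*$ map $L^2(Q)$, boundedly into
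\[
\mathcal H:=H^{1/2}(0,T;L^2(D))\cap L^2(0,T;H_0^1(D)).
\]
The fractional Poincar\'e inequality in time and the eigenfunction expansion in space give
\[
\|v-\Pi v\|_{L^2(Q)}\le C\big(n_t^{-1/2}+\mu_{k+1}^{-1/2}\big)\|v\|_{\mathcal H}.
\]
Since $K-K_N=(I-\Pi)K+\Pi K(I-\Pi)$, we obtain $\eta(N)\le C(n_t^{-1/2}+k^{-1/d})$. Take $n_t$ and $k$ to be sufficiently large constant multiples of $\epsilon^{-2}$ and $\epsilon^{-d}$, rounded up. Theorem \ref{thm:same} (a), applied with a small constant multiple of $\epsilon$, gives the claim with $N\le n_t(k+1)$.
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

(i) A neural operator of depth $1$ is affine in $u_0$. If such operators approximated $\Gamma^+$ arbitrarily well, then $\Gamma^+$ would be affine on $B_R$. So would be the map $u_0\mapsto KF(u)=u-Su_0$, which takes values in $C([0,T];L^2(D))$. As $t\to0$, we have $t^{-1}(KF(u))(t)\to F(u_0)$ in $L^2(D)$. Taking constant initial data shows that $F$ is affine on $[-R,R]$, a contradiction.

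(ii) Divide a fixed cube in $D$ into $k$ equal subcubes, where $2N\le k\le CN$. By scaling one bump function, choose a smooth $\phi_i$ compactly supported in the interior of the $i$th subcube with
\[
\|\phi_i\|_{L^\infty}=R,\qquad\|\phi_i\|_{L^1}\ge c/N,\qquad\|\cL\phi_i\|_{L^\infty}\le CN^{2/d}.
\]
Consider the polytope of all $y\in[-1,1]^k$ such that $\langle\psi_m^0,\sum_iy_i\phi_i\rangle=0$ for $1\le m\le N$. At an extreme point, at least $k-N\ge N$ coordinates equal $\pm1$. The corresponding function $u_0=\sum_iy_i\phi_i$ lies in $B_R$ and satisfies $\|u_0\|_{L^1}\ge c$. It is annihilated by all $\psi_m^0$, so $\Gamma(u_0)=\Gamma(-u_0)$.

On the other hand, \eqref{eq:mild} and $S(t)u_0-u_0=-\int_0^tS(\tau)\cL u_0\,d\tau$ give
\[
\|\Gamma^+(\pm u_0)(t)\mp u_0\|_{L^\infty}\le CtN^{2/d}.
\]
Hence $\|\Gamma^+(u_0)(t)-\Gamma^+(-u_0)(t)\|_{L^s}\ge c$ for $0<t\le c'N^{-2/d}$, with a small constant $c'$. It follows that
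\[
2\operatorname{err}(\Gamma)\ge\|\Gamma^+(u_0)-\Gamma^+(-u_0)\|_Y\ge cN^{-2/(rd)} .
\]
This completes the proof.\qed

\end{document}
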